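\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathit{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Finite Time Identification of the Drift in Stochastic SINDy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sparse Identification of Nonlinear Dynamics (SINDy) algorithm estimates the drift of a stochastic differential equation with a variance of order $1/T$, where $T$ is the length of the trajectory. Faster sampling does not reduce this variance. We show that the limitation disappears when the diffusion matrix loses rank on a surface which the trajectory crosses. We give a weighted linear regression, using no knowledge of the diffusion, and bound its error for every system with locally Lipschitz coefficients. Under a bracket condition, no estimator improves on this bound by more than a logarithm. For a generic square diffusion matrix we then prove a dichotomy. Either the matrix is invertible everywhere and no drift coefficient can be identified in finite time, or all of them are identified with positive probability from a trajectory of any fixed length. In the second case the optimal rate in the sampling period is $\Delta t^{1/4}$, and the regression attains it with a mixed normal limit. Finite time identification survives measurement noise, and it holds for the noisy Lorenz system which Wanner and Mezi\'c used as a benchmark.
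\end{abstract}

\section{Introduction}
When a system is too complicated to be modeled by hand, its equations have to be learned from measurements. The SINDy algorithm of Brunton, Proctor and Kutz \cite{BPK} does this by a sparse regression of finite differences on a dictionary of functions. It was extended to stochastic differential equations (SDEs) in \cite{BNC}. Related linear methods include Stochastic Force Inference \cite{FR} and the weak form regression of \cite{RBD}.

Wanner and Mezi\'c \cite{WM} asked how much data stochastic SINDy needs. They found that the estimate of the drift has a bias governed by the sampling period $\Delta t$ and a variance of order $1/T$. Their higher order differences reduce the bias and leave the variance unchanged, so a long trajectory is needed at every sampling rate. If the diffusion matrix $\sigma$ is invertible everywhere, no method avoids this. By Girsanov's theorem, even a continuous record of finite length cannot determine the drift.

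Invertibility, however, is a real restriction. If $\det\sigma$ takes both signs, then it vanishes on a set which separates the state space, and no small perturbation of $\sigma$ removes this set. The noisy Lorenz system of \cite{WM} is of this kind, although the theory in that paper assumes that $\sigma$ is positive definite. At a singular point one direction is momentarily free of noise, and the drift in that direction is exposed. The difficulty is that the trajectory spends no time at such points, and the observer knows neither where they are nor which direction is quiet.

Two exceptions to the need for long trajectories are known. For branching and Wright--Fisher diffusions, a continuous record reveals the parameter governing a boundary once that boundary is reached. See Overbeck \cite{Ov} and Jenkins \cite{Je}, the latter based on the separating times of Cherny and Urusov \cite{CU}. For hypoelliptic systems with coordinates that carry no noise at all, the drift of those coordinates can be estimated at a faster rate \cite{GY}. There, and in the fixed horizon theory of Fukasawa and Ogihara \cite{FO}, the rank of $\sigma$ is constant and its form is known. We are not aware of earlier results on estimating the drift when the rank of an unknown $\sigma$ changes in the interior of the state space.

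In this paper we weight each row of the regression by the inverse sample covariance of a fixed number of preceding increments. The error is then controlled by the matrix $\int_0^T\Theta^\top(\sigma\sigma^\top+\Delta t\,I)^{-1}\Theta\,dt$, where $\Theta$ is the dictionary (Theorem \ref{th:upper}). If the noise fields and their first brackets span the state space, the same matrix limits every estimator, including those which know $\sigma$ (Theorem \ref{th:lower}). When the trajectory crosses a surface where the rank drops, this matrix grows like $\Delta t^{-1/2}$. This gives the optimal rate $\Delta t^{1/4}$ and confidence sets at fixed $T$ (Theorem \ref{th:clt}). For a generic square $\sigma$, a single singular point is enough for the whole drift to be identified with positive probability (Theorem \ref{th:generic}).

Several of our tools are borrowed. Weighting by the conditional variance is classical for diffusions \cite{BS}, weights estimated from a few replicates were studied in \cite{CC}, and weighted SINDy for measurement noise appears in \cite{ZLFMB}. The regularization $\Delta t\,I$ has the same size as the random perturbation in the rank test of \cite{JP}. The determinant argument in Theorem \ref{th:upper} comes from Lai and Wei \cite{LW}, and the use of Malliavin calculus to bound the information follows Gobet \cite{Go}. Limits involving local time go back to Jacod \cite{Ja}, and they produce the same exponent $1/4$ in the estimation of skew Brownian motion \cite{LMT}.

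Section \ref{sec:review} collects the facts about SDEs that we need, and Section \ref{sec:method} defines the method. Section \ref{sec:analysis} proves the general upper and lower bounds, which Section \ref{sec:finite} applies to identification in finite time. The last sections treat the Lorenz system and measurement noise. The longer derivations are in the appendix.

\section{Review of SDEs}\label{sec:review}
Consider the It\^o equation
\begin{equation}\label{eq:sde}
dX_t=\Theta(X_t)\alpha\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\R^d.
\end{equation}
The columns of $\Theta:\R^d\to\R^{d\times p}$ are the known dictionary of vector fields. The coefficients $\alpha\in\R^p$ and the diffusion $\sigma:\R^d\to\R^{d\times d}$ are unknown. We assume that $\Theta$ and $\sigma$ are locally Lipschitz and that the solution does not explode. Ergodicity is not assumed.

The length $T$ is fixed. We write $h=\Delta t$, and all limits are taken as $h\to0$. Put $t_n=nh$, $N=\lfloor T/h\rfloor$, and
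\[
x_n=X_{t_n},\qquad D_n=x_{n+1}-x_n,\qquad \Theta_n=\Theta(x_n).
\]
Let $\F_n$ be generated by $W$ up to time $t_n$. Symmetric matrices are ordered as quadratic forms, and $\|w\|_H^2=w^\top Hw$. Constants $C$ may depend on the SDE and on $T$, but not on $h$ or $n$.

\subsection{Strong Expansion}
With probability arbitrarily close to one, the trajectory stays in a large ball, and cutting off the coefficients outside this ball does not change it. To prove a statement in probability we may therefore assume that $\Theta$ and $\sigma$ have compact support. We call this \emph{localizing}.

Write $R=O_n(h^\gamma)$ if $\E(|R|^\nu\,|\,\F_n)\le C_\nu h^{\gamma\nu}$ for every $\nu\geq 1$. After localizing, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:exp}
\begin{gathered}
D_n=h\Theta_n\alpha+\varepsilon_n+r_n,\qquad |r_n|\le Ch,\qquad r_{n+1}=O_n(h^{3/2}),\\
\E(\varepsilon_n\,|\,\F_n)=0,\qquad \varepsilon_n=\sqrt h\,\sigma(x_n)\xi_n+O_n(h),\\
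x_{n+1}-x_n=O_n(\sqrt h),\qquad \Theta_{n+1}-\Theta(x_n)=O_n(\sqrt h).
\end{gathered}
\end{equation}
Here $\varepsilon_n=\int_{t_n}^{t_{n+1}}\sigma(X_t)dW_t$, and $\xi_n=(W_{t_{n+1}}-W_{t_n})/\sqrt h$ is standard normal and independent of $\F_n$.

\subsection{Bracket Conditions}
Suppose that the coefficients are smooth, and let $\sigma_j$ be the columns of $\sigma$. We call $\sigma$ \emph{bracket generating} if the $\sigma_j$ and their iterated Lie brackets span $\R^d$ at every point. We say that $\sigma$ has \emph{step two} at $x$ if the vectors $\sigma_j(x)$ and $[\sigma_j,\sigma_l](x)$ already span $\R^d$. We use three known results.
\begin{itemize}
\item[(F1)] If $\sigma$ is bracket generating, then $X_t$ has a density which is jointly continuous on $(0,\infty)\times\R^d$ \cite{Ho}.
\item[(F2)] If $\sigma$ is bracket generating, then every continuous curve starting at $x_0$ is in the support of the law of $(X_t)_{t\le T}$ \cite{SV,Ku}.
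\item[(F3)] Allow $\sigma$ any number of columns. Suppose that the coefficients and all their derivatives are bounded, and that $\sum_j(w^\top\sigma_j)^2+\sum_{j,l}(w^\top[\sigma_j,\sigma_l])^2\ge c_0|w|^2$ everywhere, with $c_0>0$. Let $\Phi_t=\partial X_t/\partial x_0$ and $\mathcal C_h=\int_0^h\Phi_t^{-1}\sigma\sigma^\top(X_t)\Phi_t^{-\top}dt$. Then every moment of $h^2/\lambda_{\min}(\mathcal C_h)$ is bounded for $h\le1$. The bound depends on the SDE only through the dimensions, $c_0$ and the bounds on the coefficients and their derivatives \cite[Theorem 2.17]{KS}.
\end{itemize}

\subsection{Local Time}\label{sec:lt}
Given a smooth function $q:\R^d\to\R$, define
\[
c=|\sigma^\top\nabla q|,\qquad U=\{c>0\},\qquad S=\{q=0\}\cap U,\qquad u=q/c\ \text{ on }U.
\]
Thus $S$ is the part of the zero set of $q$ to which the noise is transversal. Let $L^y_t$ be the local time of the semimartingale $q(X)$ at level $y$ \cite[Chapter VI]{RY}. The \emph{local time of $X$ on $S$} is given by
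\[
d\lambda_t=1_S(X_t)\,dL^0_t/c(X_t).
\]

\section{Weighted SINDy for Stochastic Systems}\label{sec:method}
The idea of the method can be seen in the system
\[
dX^1_t=dW^1_t,\qquad dX^2_t=\alpha\,dt+X^1_t\,dW^2_t.
\]
Given the past, the increment of the second component has mean $\alpha h$ and variance $h(x^1_n)^2+h^2/2$. Ordinary least squares returns $\alpha+T^{-1}\int_0^TX^1dW^2$ however small $h$ is. If $X^1$ crosses zero, then of the order of $h^{-1/2}$ samples satisfy $|x^1_n|\le\sqrt h$, and each of them measures $\alpha$ with an error of order one. Their average has an error of order $h^{1/4}$.

These samples can be found without knowing $\sigma$. Over a bounded number of steps, $\sigma(X_t)$ changes by $O(\sqrt h)$, which is exactly the resolution required. Fix an integer $k\ge d+9$. For $n\ge k$, let $\bar D_n$ be the mean of $D_{n-k},\dots,D_{n-1}$, and put
\[
\hat A_n=hI+\frac1{(k-1)h}\sum_{m=n-k}^{n-1}(D_m-\bar D_n)(D_m-\bar D_n)^\top .
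\]
Our estimate $\tilde\alpha$ is the solution of the normal equations
\begin{equation}\label{eq:normal}
G\tilde\alpha=\sum_{n=k}^{N-1}\Theta_n^\top\hat A_n^{-1}D_n,\qquad G=I+h\sum_{n=k}^{N-1}\Theta_n^\top\hat A_n^{-1}\Theta_n.
\end{equation}
The weight $\hat A_n^{-1}$ depends only on the past, so $\hat A_n^{-1}\Theta_n$ is a valid instrumental variable, as in \cite{WM}. The window $k$ does not grow, and $\hat A_n$ is not a consistent estimate of the diffusion.

The error $\err=\tilde\alpha-\alpha$ will be measured with the \emph{information matrix}
\begin{equation}\label{eq:J}
J=I+h\sum_{n=0}^{N-1}(\Theta^\top A^{-1}\Theta)(x_n),\qquad A(x)=\sigma\sigma^\top(x)+hI.
\end{equation}
We also write $B(x)=h\,(I+\Theta^\top A^{-1}\Theta)(x)$ and $B_n=B(x_n)$. By \eqref{eq:exp},
\begin{equation}\label{eq:err}
G\,\err=M+b-\alpha,\qquad M=\sum_{n=k}^{N-1}m_n,\qquad b=\sum_{n=k}^{N-1}b_n,
\end{equation}
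where $m_n=\Theta_n^\top\hat A_n^{-1}\varepsilon_n$ and $b_n=\Theta_n^\top\hat A_n^{-1}r_n$. The $m_n$ are martingale differences.

\section{Analysis of Weighted SINDy}\label{sec:analysis}
\subsection{Upper Bound}
We first show that $\hat A_n$ is comparable to $A$ in all directions at once.

\begin{lemma}\label{le:compare}
After localizing, there are random variables $K_n,\omega_n\ge1$, $n\ge k$, which satisfy $\E(K_n^\nu\omega_n^4\,|\,\F_{n-k})\le C_\nu$ for all $\nu$, and such that
\begin{enumerate}
\item[(i)] $B_m\le K_nB_{n-k}$ for $n-k\le m\le n$;
\item[(ii)] $B_{n-k}\le K_nh\,(I+\Theta_n^\top\hat A_n^{-1}\Theta_n)$;
\item[(iii)] $A(x_{n-k})\le K_n\omega_n\hat A_n$;
\item[(iv)] $m_nm_n^\top\le K_n\omega_n^2B_{n-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x_{n-k}$, $A=A(x)$ and $O=O_{n-k}$, and let $n-k\le m\le n$. By \eqref{eq:exp}, the differences $\sigma(x_m)-\sigma(x)$, $\Theta(x_m)-\Theta(x)$ and $\Theta_n-\Theta(x)$ are $O(\sqrt h)$. Since $A(\cdot)\ge hI$, it follows that $A\le O(1)A(x_m)$. It also follows that
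\begin{equation}\label{eq:slow}
\|(\Theta(x_m)-\Theta(x))w\|_{A^{-1}}+\|(\Theta_n-\Theta(x))w\|_{A^{-1}}\le O(1)|w|.
\end{equation}
Here and below, the random factors do not depend on $w$. This proves (i).

Both $D_m/\sqrt h$ and $\varepsilon_m/\sqrt h$ equal $\sigma(x)\xi_m+O(\sqrt h)$. Let $\Xi$ be the sample covariance of $\xi_{n-k},\dots,\xi_{n-1}$. The sample standard deviation is a seminorm, so
\[
\Big|\,\|w\|_{\hat A_n-hI}-\|\sigma(x)^\top w\|_\Xi\Big|\le O(1)\sqrt h\,|w|.
\]
One side of this inequality gives $\hat A_n\le O(1)A$, which with \eqref{eq:slow} proves (ii). The other gives $\lambda_{\min}(\Xi)\,\sigma\sigma^\top(x)\le O(1)\hat A_n$, which proves (iii) with $\omega_n=1+\tr\Xi^{-1}$. For (iv), we use
\[
|w^\top m_n|\le\|\Theta_nw\|_{A^{-1}}\;\|A^{1/2}\hat A_n^{-1}A^{1/2}\|\;\|\varepsilon_n\|_{A^{-1}}.
\]
The three factors are at most $O(1)h^{-1/2}\|w\|_{B_{n-k}}$, $O(1)\omega_n$ and $O(\sqrt h)$.

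Let $K_n$ be the largest of the resulting factors $O(1)$. The matrix $(k-1)\Xi$ is a Wishart matrix independent of $\F_{n-k}$, so each diagonal entry of $\Xi^{-1}$ has the law of $(k-1)/\chi^2_{k-d}$. Hence $\omega_n$ has all moments of order less than $(k-d)/2$, and $(k-d)/2>4$. H\"older's inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\Theta$ and $\sigma$ be locally Lipschitz, and let $\tilde\alpha$ solve \eqref{eq:normal}. For all $\eta,\epsilon>0$ there is a constant $R$ such that
\[
\Prob\Big(\Lambda\le J\le e^\ell\Lambda\ \text{ and }\ \|\err\|_J>R\,\ell^{1/2+\eta}\Big)\le\epsilon
\]
for every $h\le\min(1,T/(2k+2))$, every number $\ell\ge1$ and every deterministic positive definite matrix $\Lambda$. In particular,
\begin{equation}\label{eq:log}
\|\err\|_J=O_P(\log(1/h)).
\end{equation}
\end{theorem}

The theorem assumes nothing about the rank of $\sigma$ or the shape of its singular set. Whenever $J$ has a deterministic order of magnitude, we can take $\ell$ constant, and the logarithm in \eqref{eq:log} disappears.

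\begin{proof}
We localize, and let $E=\{\Lambda\le J\le e^\ell\Lambda\}$. All the $O_P$ bounds below hold on $E$, uniformly in $h$, $\ell$ and $\Lambda$. Sums run over $k\le n<N$. Put
\[
H_n=\Lambda+\sum_{m=0}^{n-k}B_m,\qquad H=H_{N-1},\qquad H^\circ=H-\Lambda=\sum B_{n-k}.
\]
We have $(T/2)I\le H^\circ\le(1+T)J$. Applying Lemma \ref{le:compare}(i) to the last $k$ terms of $J$ gives $J\le CK_{N-1}H^\circ$. On $E$, therefore,
\begin{equation}\label{eq:HJ}
H^\circ\le H\le(2+T)J\le O_P(1)H^\circ .
\end{equation}

Let $\tau_n=\tr(H_n^{-1}B_{n-k})$, and let $\chi_n$ be the indicator of $\{H_n\le(2+T)e^\ell\Lambda\}$. Both are $\F_{n-k}$-measurable. The $\chi_n$ decrease with $n$ and equal one on $E$. With $H_{k-1}=\Lambda$, we have $\tau_n\le\log\det H_n-\log\det H_{n-1}$, so that $\sum\chi_n\tau_n\le p(\ell+\log(2+T))$. Conditioning on $\F_{n-k}$ gives
\begin{equation}\label{eq:trace}
\E\sum\chi_n\tau_nK_n^\nu\omega_n^2\le C_\nu\ell .
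\end{equation}

We first bound $M$. Let $M_n=\sum_{j=k}^n\chi_jm_j$. Since $H_n\ge H_{n-1}$ is $\F_n$-measurable and $\E(m_n|\F_n)=0$, Lemma \ref{le:compare}(iv) gives
\[
\E\|M_n\|^2_{H_n^{-1}}\le\E\|M_{n-1}\|^2_{H_{n-1}^{-1}}+\E\,\chi_n\tau_nK_n\omega_n^2 .
\]
By \eqref{eq:trace}, $\|M\|^2_{H^{-1}}=O_P(\ell)$.

Next we bound $G$ from below. For $w\in\R^p$ put $s_n=w^\top B_{n-k}w$. Since $B_{n-k}\le\tau_nH$, equations \eqref{eq:HJ} and \eqref{eq:trace} give $\sum K_n^\nu s_n\le O_P(\ell)\sum s_n$, with a factor independent of $w$. By H\"older's inequality,
\[
\Big(\sum s_n\Big)^{\nu+1}\le\Big(\sum K_n^{-1}s_n\Big)^\nu\sum K_n^\nu s_n .
\]
Lemma \ref{le:compare}(ii) gives $\sum K_n^{-1}s_n\le(1+T)\,w^\top Gw$. Together these show that $H\le\gamma G$, where $\gamma=O_P(\ell^{1/\nu})$.

Finally, the Cauchy--Schwarz inequality and $\hat A_n\ge hI$ give $\|b\|^2_{G^{-1}}\le h^{-2}\sum|r_n|^2=O_P(1)$. Using \eqref{eq:err}, we obtain
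\[
\|\err\|_H\le\gamma^{1/2}\|M+b-\alpha\|_{G^{-1}}\le\gamma\|M\|_{H^{-1}}+\gamma^{1/2}\big(\|b\|_{G^{-1}}+|\alpha|\big)=O_P(\ell^{1/2+1/\nu}).
\]
The first claim follows from \eqref{eq:HJ} with $\nu\ge1/\eta$. For \eqref{eq:log}, note that $I\le J\le h^{-2}I$ with probability tending to one.
\end{proof}

\subsection{Lower Bound}
Let $P_\alpha$ denote the law of the samples $(x_1,\dots,x_N)$. The matrix $J$ is a function of the samples which does not involve $\alpha$. For other coefficients $\alpha'$ we allow the solution to explode, in which case the later samples take a cemetery value.

\begin{theorem}\label{th:lower}
Let $\Theta$ and $\sigma$ be smooth, and let $\sigma$ have step two on a compact set $\K$. There is a constant $C$ with the following property for all $h\le1$, $\eta>0$ and $\alpha'\in\R^p$. If $E$ is a measurable set of sample sequences on which $x_0,\dots,x_N\in\K$ and $\|\alpha'-\alpha\|_J\le\eta$, then
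\[
|P_\alpha(E)-P_{\alpha'}(E)|\le C(\eta+h).
\]
\end{theorem}

Both laws have the same $\sigma$. Coefficients at a small distance in the norm of $J$ therefore cannot be told apart even by an observer who knows the diffusion. By Theorem \ref{th:upper}, coefficients at a large distance are told apart by \eqref{eq:normal}, which does not know it.

\begin{proof}
Put $\delta=\alpha'-\alpha$. Since $J\ge I$, we may assume that $|\delta|\le\eta\le1$.

We first arrange that (F3) applies. Choose a compact neighborhood $\K_1$ of $\K$ on which $\sigma$ has step two. Multiply $\Theta$ and $\sigma$ by a smooth cutoff equal to one near $\K_1$. Then append to $\sigma$ the columns of $\varphi I$, where $\varphi$ is smooth, vanishes near $\K$ and equals one outside $\K_1$. The old and new solutions agree until they leave a neighborhood of $\K$. The probability that some step starts in $\K$ and leaves this neighborhood is at most $CNh^2\le Ch$. It is thus enough to treat the new SDE.

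Consider one step from a point $x$, with coefficients $\alpha+s\delta$, $0\le s\le1$. Let $P^s$ be the law of $X_h$, write $A=A(x)$, and put
\[
R_t=A^{-1/2}\Phi_t^{-1}\sigma(X_t),\qquad Q=\frac1h\int_0^hR_tR_t^\top dt,\qquad\zeta=\frac1h\int_0^hA^{-1/2}\Phi_t^{-1}\Theta(X_t)\delta\,dt .
\]
Let $\|\cdot\|_{1,\nu}$ be the Malliavin--Sobolev norm \cite{Nu}. For $F=\sigma$ or $\Theta$ and $t\le h$, the standard moment bounds for SDEs and their Malliavin derivatives give $\|\Phi_t^{-1}F(X_t)-F(x)\|_{1,\nu}\le C_\nu\sqrt h$. Since $\|A^{-1/2}\|\le h^{-1/2}$ and $\|A^{-1/2}\sigma(x)\|\le1$, we get
\[
\|R_t\|_{1,\nu}+\|Q\|_{1,\nu}\le C_\nu,\qquad\|\zeta\|_{1,\nu}\le C_\nu h^{-1/2}\|\delta\|_{B(x)} .
\]
To invert $Q=h^{-1}A^{-1/2}\mathcal C_hA^{-1/2}$, let $\rho=h^{-2}\int_0^h\|\Phi_t^{-1}\sigma(X_t)-\sigma(x)\|^2dt$, which has bounded moments. Then $hA\le2\,\mathcal C_h+(1+2\rho)h^2I$, so
\[
\|Q^{-1}\|\le2+(1+2\rho)\,h^2/\lambda_{\min}(\mathcal C_h).
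\]
By (F3), $Q^{-1}$ has bounded moments, and hence $\|Q^{-1}\|_{1,\nu}\le C_\nu$.

Let $V_t=R_t^\top Q^{-1}\zeta$. The Malliavin derivative of $X_h$ at time $t$ is $\Phi_hA^{1/2}R_t$. Its integral against $V_t$ is $h\Phi_hA^{1/2}\zeta$, which equals $\partial_sX_h$. For $f\in C_b^1$, integration by parts shows that $\partial_sP^sf$ is the expectation of $f(X_h)$ times the Skorokhod integral of $V$. This integral has second moment at most $\int_0^h\|V_t\|_{1,2}^2dt$. Therefore
\begin{equation}\label{eq:fisher}
|\partial_sP^sf|^2\le\mathcal I\,P^s(f^2),\qquad\mathcal I=C\|\delta\|^2_{B(x)} .
\end{equation}

Let $1-\kappa(x)=\int\sqrt{dP^0dP^1}$ be the Hellinger affinity of $P^0$ and $P^1$. We bound it by duality, as in \cite{LMS}. For $g\in C_b^1$ with $\inf g>0$, put $f_s=(g-1)/(1+s(g-1))$. Then $\partial_sf_s=-f_s^2$, and \eqref{eq:fisher} gives $\frac d{ds}P^sf_s\le\mathcal I/4$. Integrating over $s$ gives $P^0g+P^1(1/g)\ge2-\mathcal I/4$. The infimum of the left side over $g$ is $2(1-\kappa(x))$, so $\kappa(x)\le\mathcal I/8$. In particular, on $E$,
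\[
\sum_{n<N}\kappa(x_n)\le\eta_1:=C(1+T)\eta^2 .
\]

Now define a law $P'$ on sample sequences. At step $n$ it uses the transition of $\alpha'$ if $\sum_{m\le n}\kappa(x_m)\le\eta_1$, and that of $\alpha$ otherwise. Then $P'(E)=P_{\alpha'}(E)$. Let $\beta_n$ be the part of $\eta_1$ not spent before step $n$. By backward induction, the conditional laws of the remaining samples under $P_\alpha$ and $P'$ have affinity at least $1-\beta_n$. Indeed, $(1-\kappa)(1-\beta+\kappa)\ge1-\beta$ for $0\le\kappa\le\beta$. The affinity of $P_\alpha$ and $P'$ is thus at least $1-\eta_1$, and their total variation distance is at most $\sqrt{2\eta_1}$.
\end{proof}

\section{Identification in Finite Time}\label{sec:finite}
By Section \ref{sec:analysis}, the possibility of estimating the drift at fixed $T$ depends on the growth of $J$. From now on $\Theta$ and $\sigma$ are smooth and $d\ge2$. We write $Z=\{\det\sigma=0\}$ for the singular set.

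\subsection{Sampling Near a Surface}
We need two lemmas, which are proved in Appendix \ref{app:lt}. They hold for any smooth $q$, in the notation of Section \ref{sec:lt}. The first counts the samples within distance $\sqrt h$ of $S$. It is a multidimensional form of a law of large numbers in \cite{Ja}. Put $z_n=u(x_n)/\sqrt h$ and $\varrho(z)=(1+|z|)^{-3/2}$.

\begin{lemma}\label{le:lt}
Let the SDE be localized, and let $\K\subset U$ be compact.
\begin{enumerate}
\item[(a)] For small $h$, $\ \sqrt h\,\E\sum_{n<N}1_\K(x_n)\varrho(z_n)\le C$.
\item[(b)] Let the functions $g_h$ vanish outside $\K$ and satisfy $|g_h|\le C/(1+u^2/h)$. Suppose that $g_h(y_h)\to g(x,z)$ along every sequence with $h\to0$, $y_h\to x\in S$ and $u(y_h)/\sqrt h\to z\in\R$. Then for every $t\le T$, in probability,
\[
\sqrt h\sum_{t_n<t}g_h(x_n)\to\int_0^t\int_\R g(X_s,z)\,dz\,d\lambda_s .
\]
\end{enumerate}
\end{lemma}

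The second lemma describes where the local time accumulates.

\begin{lemma}\label{le:geo}
Let $\sigma$ be bracket generating. Each of the following holds almost surely.
\begin{enumerate}
\item[(a)] During $(0,T]$, the trajectory avoids any given countable subset of $Z$ and any given submanifold of codimension at least three.
\item[(b)] If $\tau$ is a stopping time, then on $\{X_\tau\in S\}$ the measure $d\lambda$ charges every interval $(\tau,\tau+\epsilon)$.
\item[(c)] If $S_0\subset S$ is a Borel set of zero area, then $\int_0^T1_{S_0}(X_t)\,d\lambda_t=0$.
\end{enumerate}
\end{lemma}

\subsection{The Optimal Rate}
We now take $q=\det\sigma$, so that $S$ is a hypersurface contained in $Z$. At $x\in S$ we have $\nabla q\ne0$, so $\sigma(x)$ has rank $d-1$. At any point of rank $d-1$, let $v$ and $v'$ be unit vectors with $\sigma^\top v=0$ and $\sigma v'=0$. Jacobi's formula gives
\begin{equation}\label{eq:jacobi}
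\nabla q\cdot y=\pm\|\adj\sigma\|\;v^\top(\partial_y\sigma)v',\qquad y\in\R^d,
\end{equation}
where $\partial_y$ is the directional derivative and $\|\cdot\|$ is the operator norm. The vector $v$ is the quiet direction, and $\psi=\Theta^\top v$ lists the components of the dictionary in this direction. On $U$, the smallest singular value of $\sigma$ is $\beta|u|$, where $\beta=c/\|\adj\sigma\|>0$. Define
\[
\Gamma=\pi\int_0^T\frac{\psi\psi^\top}{\beta}(X_t)\,d\lambda_t .
\]
We write $\Gamma>0$ when $\Gamma$ is positive definite. To form confidence sets we use the residuals:
\[
\tilde V=\sum_{n=k}^{N-1}\tilde m_n\tilde m_n^\top,\qquad\tilde m_n=\Theta_n^\top\hat A_n^{-1}(D_n-h\Theta_n\tilde\alpha).
\]

\begin{theorem}\label{th:clt}
Suppose that almost surely the trajectory avoids $Z\setminus S$ during $[0,T]$.
\begin{enumerate}
\item[(a)] $\sqrt h\,J\to\Gamma$ in probability.
\item[(b)] $\sqrt h\,G\to G_\infty$ in probability, and on the event $\{\Gamma>0\}$,
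\[
h^{-1/4}\err\to G_\infty^{-1}V_\infty^{1/2}\mathcal N\qquad\text{and}\qquad\tilde V^{-1/2}G\,\err\to\mathcal N
\]
stably in law. Here $\mathcal N$ is a standard normal vector independent of $W$. The random matrices $G_\infty$ and $V_\infty$, given in \eqref{eq:limits}, have the same kernel as $\Gamma$.
\item[(c)] If $\alpha_h-\alpha=o(h^{1/4})$, then the total variation distance between $P_\alpha$ and $P_{\alpha_h}$ tends to zero.
\end{enumerate}
\end{theorem}

By (c), no estimator of any coefficient converges faster than $h^{1/4}$ uniformly near $\alpha$, even when $\sigma$ is known. By (b), the regression attains this rate on $\{\Gamma>0\}$, with confidence ellipsoids computed from the data alone. On the same event, discarding the entries of $\tilde\alpha$ smaller than $h^{1/8}$ in absolute value recovers the exact sparsity pattern with probability tending to one.

\begin{proof}
The set $Z\setminus S$ is closed. Hence there is a compact set $\K$, disjoint from it, which contains the trajectory with probability at least $1-\epsilon$. We localize outside a neighborhood of $\K$. Choose $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$ and $\varphi=1$ near $\K\cap Z$. Then
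\begin{equation}\label{eq:Abound}
h\|A^{-1}\|\le\frac C{1+u^2/h}\ \text{ on }\operatorname{supp}\varphi,\qquad\|A^{-1}\|\le C\ \text{ on }\K\cap\{\varphi<1\}.
\end{equation}
Along the sequences of Lemma \ref{le:lt}(b), $hA^{-1}$ converges to $vv^\top/(1+\beta^2z^2)$. Applying that lemma to $g_h=\varphi h\Theta^\top A^{-1}\Theta$ proves (a), since the remaining part of $J$ is bounded while the trajectory is in $\K$.

For (c), we check that $\sigma$ has step two at each $x\in S$. Choose $y$ with $\nabla q\cdot\sigma y\ne0$ at $x$, and hold $y$ and $v'$ fixed. The bracket of the vector fields $\sigma y$ and $\sigma v'$ at $x$ is $(\partial_{\sigma y}\sigma)v'$. By \eqref{eq:jacobi} it is not orthogonal to $v$, so together with the range of $\sigma$ it spans $\R^d$. Theorem \ref{th:lower} therefore applies to $\K$. By (a), $\|\alpha_h-\alpha\|_J\to0$ in $P_\alpha$-probability. For every $\eta>0$ and all small $h$, it follows that $P_\alpha(E)\le P_{\alpha_h}(E)+C(\eta+h)+2\epsilon$ for all sets $E$. This proves (c).

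Part (b) needs the limit of the random weights, and is proved in Appendix \ref{app:clt}.
\end{proof}

\subsection{Generic Diffusions}
It remains to see how common the conditions of Theorem \ref{th:clt} are. We give $C^\infty(\R^d,\R^{d\times d})$ the Whitney topology. A \emph{residual} set is one that contains a countable intersection of open dense sets. Such a set is dense \cite{GG}.

\begin{theorem}\label{th:generic}
Suppose that the columns of $\Theta$ are linearly independent as vector fields on every nonempty open set. There is a residual set of diffusions $\sigma$ for which the following holds, for every $x_0\notin Z$, every $\alpha$ for which the solution does not explode, and every $T>0$.
\begin{enumerate}
\item[(i)] If $Z$ is empty, then no coefficient of $\alpha$ can be estimated consistently on any event of positive probability, even from the continuous trajectory.
\item[(ii)] If $Z$ is not empty, then Theorem \ref{th:clt} applies and $\Prob(\Gamma>0)>0$. If the process is instead started from an ergodic invariant probability measure, then $\Prob(\Gamma>0)\to1$ as $T\to\infty$.
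\end{enumerate}
\end{theorem}

Every linearly independent analytic dictionary satisfies the hypothesis. Case (ii) includes a residual subset of the open set of diffusions whose determinant takes both signs. An ergodic system of this kind reveals its whole drift after an almost surely finite time.

\begin{proof}
If $Z$ is empty, then $\sigma^{-1}\Theta$ is locally bounded. By Girsanov's theorem, applied up to the exit times from balls, the law of the trajectory under $\alpha$ is absolutely continuous with respect to its law under any $\alpha'$. An estimator cannot converge on the same event of positive probability to two different values under these laws. This proves (i).

For (ii) we impose three generic conditions. First, $\sigma$ is bracket generating. By Lobry's theorem \cite{Lo}, this already holds for a generic pair of vector fields.

Second, $Z\setminus S$ is small. The matrices of a given rank $r\le d-2$ form a manifold of codimension $(d-r)^2\ge4$. At a point of rank $d-1$, \eqref{eq:jacobi} shows that $c=0$ imposes $d-1$ independent linear conditions on the derivative of $\sigma$. The corresponding $1$-jets form a manifold of codimension $d$. By Thom's transversality theorem \cite{GG}, for generic $\sigma$ the set $Z\setminus S$ is the union of a countable set and finitely many submanifolds of codimension at least four. By Lemma \ref{le:geo}(a), the hypothesis of Theorem \ref{th:clt} holds.

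Third, either $Z$ is empty or there are points $y_1,\dots,y_p\in S$ at which the vectors $\psi(y_i)$ are linearly independent. This condition is open, because zeros of $q$ with $c>0$ persist under perturbation. To see that it is dense, suppose that $y\in Z$. A small perturbation supported near $y$ makes the rank of $\sigma(y)$ equal to $d-1$. Let $e$ be a nonzero column of $\sigma(y)$. By \eqref{eq:jacobi}, adding a small multiple of $(e\cdot(x-y))\,vv'^\top$, cut off away from $y$, makes $c(y)>0$. Now $S$ is a nonempty hypersurface, and we choose distinct points $y_1,\dots,y_p$ on it.

By the hypothesis on $\Theta$, the vectors $\Theta(y)^\top w$ span $\R^p$ as $(y,w)$ ranges over any nonempty open set. We can therefore choose $(y_i',w_i)$ arbitrarily close to $(y_i,v(y_i))$, one at a time, so that the vectors $\Theta(y_i')^\top w_i$ are independent. Take a diffeomorphism $\Psi$ and a matrix function $R$ with $\Psi(y_i')=y_i$ and $R(y_i')^\top w_i=v(y_i)$. Both can be chosen close to the identity and equal to it outside a fixed compact set. The diffusion $R\,(\sigma\circ\Psi)$ is close to $\sigma$ and has quiet direction $w_i$ at $y_i'$, where $c>0$ by continuity. This proves density.

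Now let $\sigma$ satisfy all three conditions, with $Z$ not empty. Choose balls in $U$ around the $y_i$, so small that any choice of one point of $S$ in each ball gives independent vectors $\psi$. Choose a curve from $x_0$ which, before time $T$, passes from $\{q<0\}$ to $\{q>0\}$ inside each of the concentric balls of half the radius. By (F2), the trajectory does the same with positive probability. Lemma \ref{le:geo}(b) then shows that local time accumulates in each ball. If $\Gamma w=0$, then $\psi^\top w$ vanishes at a point of $S$ in each ball, so $w=0$. Thus $\Prob(\Gamma>0)>0$.

An invariant measure has a density by (F1), so it does not charge $Z$. If it is ergodic, then by the ergodic theorem there is almost surely a unit time interval whose contribution to $\Gamma$ is positive definite. This proves the last claim.
\end{proof}

\begin{remark}
Genericity here refers to square matrices $\sigma$, that is, to systems with as many sources of noise as state variables. It does not refer to the covariance $\sigma\sigma^\top$, which can always be made positive definite by adding $\epsilon^2I$. By \eqref{eq:J}, such an additional noise stops the growth of $J$ once $h$ falls below $\epsilon^2$.
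\end{remark}

\section{Example: Noisy Lorenz Attractor}\label{sec:lorenz}
Wanner and Mezi\'c \cite{WM} test their methods on the Lorenz vector field with the diffusion
\[
\sigma(x)=\begin{bmatrix}1+\sin x^2&0&\sin x^1\\0&1+\sin x^3&0\\\sin x^1&0&1-\sin x^2\end{bmatrix},
\]
where superscripts denote components. They use trajectories of length $T=1000$. The solution does not explode, because $\sigma$ is bounded and the Lorenz field $f$ satisfies $x\cdot f(x)\le C|x|^2$. We have
\[
\det\sigma=(1+\sin x^3)\cos(x^2+x^1)\cos(x^2-x^1).
\]
Thus $Z$ consists of the \emph{diagonal} planes $x^2\pm x^1\in\frac\pi2+\pi\mathbb Z$ and the \emph{horizontal} planes $x^3\in-\frac\pi2+2\pi\mathbb Z$. This $\sigma$ is not generic, since the planes intersect and some are double zeros, but Theorem \ref{th:upper} still applies.

\begin{theorem}\label{th:lorenz}
Let the dictionary be a basis of the polynomial vector fields of degree at most $m$, where $m\ge2$, and let $x_0\notin Z$. Let $E$ be the event that the trajectory meets $m+1$ diagonal planes and $m+1$ horizontal planes before time $T$. Then $\Prob(E)>0$ for every $T>0$, and on $E$,
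\[
|\err|=O_P\big(h^{1/4}\log(1/h)\big).
\]
\end{theorem}

For $m=4$, the degree used in \cite{WM}, there are 105 coefficients. All of them are determined as soon as $x^1+x^2$ has swept an interval longer than $5\pi$ and $x^3$ an interval longer than $10\pi$.

\begin{proof}
We first check that $\sigma$ is bracket generating. The $\sigma_j$ are analytic, so the dimension spanned by them and their brackets is constant along their integral curves \cite{Na}. It is therefore enough to reach the complement of $Z$ along such curves. If $\sin x^3\ne-1$, the field $\sigma_2$ does this. On a horizontal plane, $\sigma_1$ or $\sigma_3$ leaves the plane unless $\sin x^1=0$ and $\sin x^2=1$. In that case $\sigma_1$ makes $\sin x^1$ nonzero. Now (F2) gives $\Prob(E)>0$.

Let $\Pi$ be one of the planes, and apply Section \ref{sec:lt} to an affine function $q$ with zero set $\Pi$. For a diagonal plane, $\sigma^\top\nabla q=(\pm(1+\sin x^2),\,1+\sin x^3,\,\pm\sin x^1)$. For a horizontal plane, $\sigma^\top\nabla q=(\sin x^1,\,0,\,1-\sin x^2)$. In both cases $\Pi\setminus S$ is a discrete subset of $Z$. By Lemma \ref{le:geo}(a,b), $0<\lambda_T<\infty$ whenever the trajectory meets $\Pi$ before $T$.

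On the plane $x^2\pm x^1=\frac\pi2+j\pi$ we have $\sin x^2=(-1)^j\cos x^1$. A null vector of $\sigma^\top$ on this plane is
\[
v=\big(-\sin\tfrac{x^1}2,\,0,\,\cos\tfrac{x^1}2\big)\quad(j\text{ even}),\qquad v=\big(\cos\tfrac{x^1}2,\,0,\,-\sin\tfrac{x^1}2\big)\quad(j\text{ odd}).
\]
On a horizontal plane we take $v=(0,1,0)$. We extend $v$ to $\R^3$ by these formulas and put $\psi=\Theta^\top v$. Then $|\sigma^\top v|\le C|q|\le C|u|$, and the Cauchy--Schwarz inequality gives
\[
\Theta^\top A^{-1}\Theta\ge\frac{\psi\psi^\top}{v^\top Av}\ge\frac{\psi\psi^\top}{C(u^2+h)} .
\]
By Lemma \ref{le:lt}(b), for any $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$,
\begin{equation}\label{eq:plane}
C\sqrt h\,J\ge\int_0^T\varphi\,\psi\psi^\top(X_t)\,d\lambda_t-o_P(1)I .
\end{equation}

Let $\mathcal L_t$ be the kernel of $\int_0^t\psi\psi^\top d\lambda$, and let $\mathcal L_\Pi\subset\mathcal L_t$ be the set of $w$ with $\psi^\top w\equiv0$ on $\Pi$. We claim that $\mathcal L_T=\mathcal L_\Pi$ when $\lambda_T>0$. For rational $s$, choose $w\in\mathcal L_s\setminus\mathcal L_\Pi$, if there is one, as a measurable function of the trajectory up to time $s$. The analytic function $\psi^\top w$ vanishes only on a subset of $\Pi$ of zero area. By the Markov property and Lemma \ref{le:geo}(c), $w\notin\mathcal L_t$ whenever $\lambda_t>\lambda_s$. So the dimension of $\mathcal L_t$ drops across every rational interval on which $\lambda$ increases, until $\mathcal L_t=\mathcal L_\Pi$. Since $\lambda$ is continuous, there are $p$ disjoint intervals of this kind. This proves the claim.

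Suppose that $E$ occurs and that $w\in\mathcal L_\Pi$ for all the planes met. Write $\Theta w=(f_1,f_2,f_3)$. On a diagonal plane with $j$ even, $f_3\cos\frac{x^1}2=f_1\sin\frac{x^1}2$. The polynomial $f_3$ then vanishes on the infinitely many lines $x^1\in2\pi\mathbb Z$ of this plane, so $f_3$ and $f_1$ vanish on the whole plane. The case of odd $j$ is symmetric. On a horizontal plane $f_2$ vanishes. Each $f_i$ has degree at most $m$ and vanishes on $m+1$ distinct planes, so $w=0$.

We now average \eqref{eq:plane} over a finite family of planes, and then enlarge the family and the sets $\{\varphi=1\}$. This shows that $\|J^{-1}\|=O_P(\sqrt h)$ on $E$. The theorem follows from \eqref{eq:log}.
\end{proof}

\section{Measurement Noise}\label{sec:noise}
Measurement noise is present in every direction, so one might expect it to hide the quiet one. It turns out only to slow the convergence. Suppose that at the multiples of $\Delta t$ we observe $Y_t=X_t+\delta_t$. The errors $\delta_t$ are i.i.d.\ centered Gaussian vectors, independent of $W$, with a fixed unknown covariance.

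In this section $h$ denotes the length of a block of samples:
\[
h=2m\,\Delta t,\qquad m=\lceil\Delta t^{-2/3}\rceil .
\]
As before, $t_n=nh$ and $x_n=X_{t_n}$, and $J$ is given by \eqref{eq:J}. Let $\bar Y_n$ and $\bar Y_n'$ be the averages of the first $m$ and the last $m$ observations in $[t_n,t_{n+1})$. We solve \eqref{eq:normal} with
\begin{equation}\label{eq:noisy}
D_n=2(\bar Y_n'-\bar Y_n),\qquad\Theta_n=\Theta(\bar Y'_{n-1}).
\end{equation}
As with the lagged instruments of \cite{WM}, the dictionary and the difference share no measurements.

\begin{theorem}\label{th:noise}
With the data \eqref{eq:noisy}, the bound \eqref{eq:log} holds as $\Delta t\to0$. Under the hypothesis of Theorem \ref{th:clt}, $|\err|=O_P(\Delta t^{1/12})$ on $\{\Gamma>0\}$. In the setting of Theorem \ref{th:lorenz}, $|\err|=O_P(\Delta t^{1/12}\log(1/\Delta t))$ on $E$.
\end{theorem}

\begin{proof}
Enlarge $\F_n$ by the measurement errors before time $t_n$. An average of $m$ errors from the $n$th block is $O_n(m^{-1/2})=O_n(h)$. In particular, all these averages are smaller than one with probability tending to one, so we may still localize. We have
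\[
D_n=\int_{t_n}^{t_{n+1}}\phi(t-t_n)\,dX_t+e_n,\qquad\phi(t)=\tfrac2m\,\#\{0\le j<m:\ j\Delta t\le t<(j+m)\Delta t\},
\]
where $e_n=O_n(h)$ is centered and independent of $\F_n$. Here $0\le\phi\le2$ and $\int\phi=h$, so $h\le\int\phi^2\le2h$. Put
\[
\varepsilon_n=\int\phi\,\sigma(X_t)\,dW_t+e_n,\qquad\xi_n=h^{-1/2}\int\phi\,dW_t,\qquad r_n=\int\phi\,(\Theta(X_t)-\Theta_n)\alpha\,dt,
\]
with the integrals taken over the block and $\Theta_0=\Theta(x_0)$. Since $\bar Y_n'-x_n=O_n(\sqrt h)$, all the relations \eqref{eq:exp} hold. The only change is that $\xi_n$ has covariance $sI$ for a number $s\in[1,2]$. Moreover, $\Theta_n$ and $\hat A_n$ are $\F_n$-measurable.

The proofs of Lemma \ref{le:compare} and Theorem \ref{th:upper} use nothing else about the data, so that theorem holds for all small $\Delta t$. The matrix $J$ involves only the true states, and its growth is unchanged. On $\{\Gamma>0\}$ we take $\Lambda$ to be a small multiple of $h^{-1/2}I$ and $\ell$ a large constant. In the Lorenz case we use \eqref{eq:log}. The rates follow because $h$ is of order $\Delta t^{1/3}$.
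\end{proof}

\section{Conclusion}
The need for long trajectories in stochastic SINDy comes from the invertibility of the diffusion. For systems of step two, the information about the drift is measured by $(\sigma\sigma^\top+\Delta t\,I)^{-1}$, and a single linear regression extracts it without a model for $\sigma$. For a generic square diffusion which is singular somewhere, this information diverges with positive probability on any time interval. Faster sampling can then replace a longer experiment, at the optimal rate $\Delta t^{1/4}$.

Our results are asymptotic, and our optimality statements concern rates. We have not determined the best constant in the limiting variance. We also do not claim that the rates of Theorems \ref{th:lorenz} and \ref{th:noise} are optimal. Where $\sigma$ does not have step two, as on the horizontal planes of the Lorenz example, a smaller regularization combined with the higher order differences of \cite{WM} may do better.

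\appendix
\section{Derivations for the Local Time}\label{app:lt}
We start with a continuous version of Lemma \ref{le:lt}. For $\varphi\in C_c(U)$ and a Schwartz function $F$, the occupation formula gives, almost surely,
\begin{equation}\label{eq:occ}
\frac1{\sqrt h}\int_0^t\varphi(X_s)F\Big(\frac{u(X_s)}{\sqrt h}\Big)ds
=\int_\R\int_0^t\frac{\varphi\,F(y/c)}{c^2}(X_s)\,dL_s^{y\sqrt h}\,dy
\to\Big(\int F\Big)\int_0^t\varphi(X_s)\,d\lambda_s .
\end{equation}
To justify the limit, recall that $y\mapsto L^y_t$ is bounded and c\`adl\`ag \cite[Theorem VI.1.7]{RY}. Its jump at zero is twice the integral of the drift of $q(X)$ over the times when $q(X)=0$. This jump does not contribute, because $\int1_{\{q=0\}}c^2\,ds=0$. Dominated convergence then applies.

\subsection{Proof of Lemma \ref{le:lt}}
On $\K$ the function $c$ lies between positive constants. With conditional probability at least $1/2$, the trajectory stays within $C\sqrt h$ of $x_n$ during the $n$th step. For small $h$ this gives
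\[
h\,1_\K(x_n)\varrho(z_n)\le C\,\E\Big(\int_{t_n}^{t_{n+1}}c^2(X_t)\,\varrho\big(q(X_t)/\sqrt h\big)\,dt\;\Big|\;\F_n\Big).
\]
The expected sum of the right side is at most $C\int\varrho(y/\sqrt h)\,\E L_T^y\,dy$. Tanaka's formula gives $\sup_y\E L_T^y<\infty$, which proves (a).

For (b), first let $g_h=\varphi\,f(u/\sqrt h)$, where $\varphi\in C_c^\infty(U)$ and $f$ is a Schwartz function with compactly supported Fourier transform. Let $W'$ be a scalar Brownian motion. The multiplier $\int_0^1e^{-sy^2/2}ds$ never vanishes, so there is a Schwartz function $F$ with
\[
f(z)=\E\int_0^1F(z+W_s')\,ds .
\]
Let $I_n$ be the contribution of the $n$th step to the left side of \eqref{eq:occ}, and let $\K'\subset U$ be a compact neighborhood of the support of $\varphi$. If $x_n\notin\K'$, then $I_n=O_n(h^2)$.

If $x_n\in\K'$, we extend $u$ smoothly from a neighborhood of $\K'$. On $\K'$, the vector $\sigma^\top\nabla u$ differs from the unit vector $\sigma^\top\nabla q/c$ by at most $C|u|$. Hence, for $0\le s\le1$,
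\[
u(X_{t_n+sh})/\sqrt h=z_n+W_s'+O_n(\sqrt h)(1+|z_n|),
\]
where $W'$ is a scalar Brownian motion independent of $\F_n$. The last term is also $O_n(1)$, since $u$ is bounded on $\K'$. As $F$ and $F'$ decay rapidly,
\[
I_n=\sqrt h\,\varphi(x_n)\int_0^1F(z_n+W_s')\,ds+O_n(h)1_{\K'}(x_n)\varrho(z_n)+O_n(h^2).
\]
By (a), the sum of the last two terms tends to zero. The first term has conditional mean $\sqrt h\,g_h(x_n)$ and conditional variance at most $Ch1_{\K'}(x_n)\varrho(z_n)$. By (a), the sum of these variances also tends to zero. Since $\int F=\int f$, the claim follows from \eqref{eq:occ}.

In general, the limit $g$ is continuous by a diagonal argument. It vanishes for $x\notin\K$ and is bounded by $C/(1+z^2)$. Given $\epsilon>0$, we can therefore find a finite sum $g^\circ(x,z)$ of products $\varphi(x)f(z)$ of the above kind, with $|g-g^\circ|\le\epsilon\varrho(z)$ on $S\times\R$. All the $\varphi$ can be supported in one compact neighborhood of $\K$ in $U$ which does not depend on $\epsilon$. For small $h$,
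\[
|g_h(x)-g^\circ(x,u(x)/\sqrt h)|\le2\epsilon\,\varrho(u(x)/\sqrt h)\qquad\text{for all }x\in U.
\]
Indeed, along a sequence of violations we may assume that $u/\sqrt h$ converges or tends to $\pm\infty$. The first case contradicts the convergence of $g_h$, and in the second both terms are $o(\varrho)$. Part (a) now reduces the claim to the case already proved. \qed

\subsection{Proof of Lemma \ref{le:geo}}
For (a), it is enough to consider times in $[s,T]$ with $s>0$ and trajectories in a fixed ball. With probability tending to one, for every $n\le N$ and $t\in[t_n,t_{n+1}]$,
\[
|W_t-W_{t_n}|\le h^{2/5},\qquad|X_t-x_n-\sigma(x_n)(W_t-W_{t_n})|\le h^{4/5}.
\]
Let $y\in Z$, and let $v$ be a unit vector with $\sigma(y)^\top v=0$. If $X_t=y$ during the $n$th step, then $|x_n-y|\le Ch^{2/5}$. Hence $|\sigma(x_n)^\top v|\le Ch^{2/5}$ and $|v^\top(x_n-y)|\le Ch^{4/5}$. So $x_n$ lies in a set of volume at most $Ch^{2(d+1)/5}\le Ch^{6/5}$. Similarly, if $X_t$ lies in a given compact piece of a submanifold of codimension at least three, then $x_n$ lies in a set of volume at most $Ch^{6/5}$. By (F1), the probability that this happens for some $n$ with $t_n\ge s/2$ is at most $CNh^{6/5}$, which tends to zero.

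For (b), the strong Markov property lets us start at a point of $S$. Until $X$ leaves a small ball, $q(X)$ has bounded drift and a diffusion coefficient bounded away from zero. After an equivalent change of measure it is a time-changed Brownian motion started at zero, whose local time at zero is immediately positive.

For (c), take $F\ge0$ in \eqref{eq:occ}. Fatou's lemma, (F1) and the coarea formula give
\[
\E\int_s^T\varphi(X_t)\,d\lambda_t\le C\int_S\varphi\;d(\text{area})
\]
for $s>0$ and all continuous $\varphi\ge0$ supported in a fixed compact subset of $U$. The measure defined by the left side is thus absolutely continuous with respect to area. Letting $s\to0$ proves (c). \qed

\section{Derivation of the Limit Law}\label{app:clt}
We prove Theorem \ref{th:clt}(b), keeping $\K$ and $\varphi$ from the proof of part (a). Stable convergence is preserved by restriction to an event, so it is enough to prove the claims on the event that the trajectory stays in $\K$.

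\subsection{Negligible Terms}
Put $\varphi_n=\varphi(x_{n-k})$, $a_n=h\|A(x_{n-k})^{-1}\|\le1$ and $G_n=h\Theta_n^\top\hat A_n^{-1}\Theta_n$. The coefficients are bounded, so $\|B_{n-k}\|\le Ca_n$. Lemma \ref{le:compare} and \eqref{eq:exp} give
\begin{equation}\label{eq:sizes}
\|G_n\|+|m_n|^2+h^{-1/2}|b_n|\le O_{n-k}(1)\,\omega_n^2\,a_n .
\end{equation}
The factor multiplying $a_n$ has a bounded conditional second moment given $\F_{n-k}$. By \eqref{eq:Abound} and Lemma \ref{le:lt}(a),
\begin{equation}\label{eq:sums}
\E\sum\varphi_na_n\le Ch^{-1/2},\qquad\sum(1-\varphi_n)1_\K(x_{n-k})\,a_n\le C .
\end{equation}
On our event, it follows that $\sum|b_n|=O_P(1)$ and $\sum\|G_n\|^2=O_P(h^{-1/2})$. It also follows that $G$, $M$ and $\sum m_nm_n^\top$ differ by $O_P(1)$ from $\sum\varphi_nG_n$, $\sum\varphi_nm_n$ and $\sum\varphi_n^2m_nm_n^\top$, respectively.

\subsection{The Weights Near the Singular Set}
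By the Markov property, $\E(G_n|\F_{n-k})$ and $\E(m_nm_n^\top|\F_{n-k})$ are functions of $x_{n-k}$. To find their limits, we take $n=k$ and start the SDE at $y_h\to x\in S$, with $u(y_h)/\sqrt h\to z$.

Extend $v$ smoothly near $x$ as the unit eigenvector of $\sigma\sigma^\top$ for its smallest eigenvalue, which is simple. Since $\sigma^\top v$ vanishes on $S$, we have $\sigma^\top v=u\,e$ for a smooth vector field $e$. We magnify the quiet direction with the matrix
\[
R_h=I+(h^{-1/2}-1)\,vv^\top(y_h).
\]
Realize the noise as $W_{sh}=\sqrt h\,W_s'$ for a fixed $d$-dimensional Brownian motion $W'$. A Taylor expansion of $\sigma$ shows that, for $0\le j\le k$, the vector $h^{-1/2}R_h\varepsilon_j$ converges in $L^2$ to
\[
\zeta_j=\sigma\,(W_{j+1}'-W_j')+v\int_j^{j+1}\big(z\,e^\top+v^\top\partial_{\sigma W_s'}\sigma\big)\,dW_s',
\]
with all coefficients evaluated at $x$. Also $h^{-1/2}R_h(D_j-\varepsilon_j)\to v\,\psi^\top\alpha$. This limit does not depend on $j$, so it cancels in the sample covariance. Hence, in probability,
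\[
\sqrt h\,R_h\Theta_k\to v\psi^\top,\qquad R_h\hat A_kR_h\to A_\infty:=vv^\top+\text{sample covariance of }\zeta_0,\dots,\zeta_{k-1}.
\]
The matrix $A_\infty$ is almost surely positive definite, because the projections of the $\zeta_j$ onto $v^\perp$ are independent nondegenerate Gaussian vectors. By \eqref{eq:sizes} we may take expectations, and we obtain
\[
\E G_k\to g_1(x,z)\,\psi\psi^\top,\qquad\E\,m_km_k^\top\to g_2(x,z)\,\psi\psi^\top,
\]
where
\[
g_1=\E\,v^\top A_\infty^{-1}v,\qquad g_2=\E\,(v^\top A_\infty^{-1}\zeta_k)^2 .
\]
Clearly $g_1>0$. By \eqref{eq:jacobi}, the linear map $y\mapsto v^\top\partial_{\sigma y}\sigma$ is not zero. Given $W'$ up to time $k$, the variable $v^\top A_\infty^{-1}\zeta_k$ is therefore the stochastic integral of a nonconstant affine function of $W_s'$. So $g_2>0$ as well. It follows that
\begin{equation}\label{eq:limits}
G_\infty=\int_0^T\!\!\int_\R g_1(X_t,z)\,\psi\psi^\top(X_t)\,dz\,d\lambda_t,\qquad V_\infty=\int_0^T\!\!\int_\R g_2(X_t,z)\,\psi\psi^\top(X_t)\,dz\,d\lambda_t
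\end{equation}
have the same kernel as $\Gamma$.

\subsection{Convergence of the Sums}
Let $Y_n$ be one of $\varphi_nG_n$, $\varphi_n^2m_nm_n^\top$ or $\varphi_n^2\,\E(m_nm_n^\top|\F_n)$. The variables $Y_n-\E(Y_n|\F_{n-k})$ are uncorrelated at lags greater than $k$. By \eqref{eq:sizes} and \eqref{eq:sums}, $\sqrt h$ times their sum has second moment $O(\sqrt h)$. Lemma \ref{le:lt}(b) applies to the sum of the conditional expectations. Thus $\sqrt h\sum_{t_n<t}Y_n$ converges in probability for every $t$, to a limit which is continuous in $t$. On our event, $\varphi(X_t)=1$ on the support of $d\lambda$, so
\[
\sqrt h\,G\to G_\infty,\qquad\sqrt h\sum m_nm_n^\top\to V_\infty .
\]

We apply the stable limit theorem \cite[Theorem IX.7.28]{JS} to the martingale differences $\mu_n=h^{1/4}\varphi_nm_n$. In a Brownian filtration it has three conditions: the summed conditional covariances converge to a continuous process, a Lindeberg condition holds, and the summed conditional covariances with the increments of $W$ tend to zero. Its conclusion is that $\sum\mu_n$ converges stably to a conditionally centered normal vector with the limiting covariance.

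The first condition was just proved. The second follows from $\sum\E|\mu_n|^4\le C\sqrt h$. For the third, H\"older's inequality and Lemma \ref{le:lt}(a) give
\[
\sum\E\,|\mu_n|\,|W_{t_{n+1}}-W_{t_n}|\le Ch^{3/4}\,\E\sum\varphi_n\varrho(z_{n-k})^{2/3}\le Ch^{3/4}\,h^{-1/3}N^{1/3}\le Ch^{1/12}.
\]
Hence $h^{1/4}M\to V_\infty^{1/2}\mathcal N$ stably. Since $b-\alpha=O_P(1)$, equation \eqref{eq:err} gives $h^{1/4}G\,\err\to V_\infty^{1/2}\mathcal N$. On $\{\Gamma>0\}$, this proves the first limit law.

Finally, $\tilde m_n-m_n=b_n-G_n\err$. On $\{\Gamma>0\}$ we therefore have
\[
\sqrt h\sum|\tilde m_n-m_n|^2=O_P(\sqrt h)+O_P(|\err|^2)\to0 .
\]
So $\sqrt h\,\tilde V\to V_\infty$ on this event, which proves the second limit law. \qed

\end{document}
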